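# The Monster Needs Many Heads: The Price of Policy Sampling in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard algorithms for contextual bandits with a general policy class act by drawing one policy from the class, or occasionally a uniformly random action. This is optimal in the worst case over classes of a given size. We determine how far from optimal it can be on a given class. We construct a two-action i.i.d. problem with minimax regret $\tilde\Theta(\sqrt T)$ on which every such algorithm has regret $\tilde\Omega(T^{2/3})$, the rate of $\epsilon$-greedy, even with unlimited computation. If the learner may combine the recommendations of $m$ policies in each round, the optimal regret on this problem is $\tilde\Theta(\sqrt T+T^{2/3}m^{-1/3})$. The gap is the largest possible. For every $\alpha\in[1/2,1)$, if regret $T^\alpha$ is achievable then policy sampling achieves $T^{1/(2-\alpha)}$, and there is a problem on which it can do no better. The bounds are tight up to logarithmic factors, including their dependence on the number of actions.

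## 1 Introduction

A contextual bandit learner repeatedly sees a context, chooses one of $K$ actions, and observes the reward of that action alone. It aims to earn nearly as much over $T$ rounds as the best member of a class $\Pi$ of policies. When contexts and rewards are i.i.d., the ILOVETOCONBANDITS algorithm of Agarwal et al. (2014) has regret $\tilde O(\sqrt{KT\ln|\Pi|})$ and makes few calls to an optimization oracle. This improves on the $T^{2/3}$ rate of methods that explore uniformly (Langford and Zhang, 2007).

That algorithm keeps a distribution over $\Pi$. In each round it follows one policy drawn from this distribution, except that with small probability it plays a random action. We call any algorithm of this form a *policy-sampling* algorithm. Other examples are EXP4 (Auer et al., 2002), Randomized UCB (Dudík et al., 2011), $\epsilon$-greedy, Thompson sampling over $\Pi$, and the bagging and Online Cover methods tested by Agarwal et al. (2014).

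The bound $\sqrt{KT\ln|\Pi|}$ is called optimal because some class of that size requires it. A user of the algorithm, however, has one particular class and one population of contexts. How much can the bound be improved there, and would a better distribution over policies deliver the improvement? Our main result is the following. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln T$.

**Theorem 1.** *For every $K\ge2$ there are a policy class and a context distribution such that, for all $T\ge K^2$:*

1. *the minimax regret is $\tilde\Theta(\sqrt{KT})$, the same as with full feedback;*
2. *the minimax regret of policy-sampling algorithms is $\tilde\Theta((KT)^{2/3})$;*
3. *the minimax regret of algorithms that combine $m$ policies per round is $\tilde\Theta\big(\sqrt{KT}+(KT)^{2/3}m^{-1/3}\big)$.*

*Conversely, on any problem with minimax regret $\tilde O(\sqrt{KT})$ at all horizons, ILOVETOCONBANDITS run on a suitable finite subclass has regret $\tilde O((KT)^{2/3})$.*

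So there are problems on which bandit feedback costs only logarithmic factors, yet no way of choosing a distribution over policies beats the $T^{2/3}$ rate. The lower bound holds when the class and the context distribution are known, computation is free, and the class contains a policy that is optimal at every context.

**Motivation and related work.** The usual lower bounds for contextual bandits choose the class adversarially and apply to all algorithms (Auer et al., 2002; Agarwal et al., 2012; Chase et al., 2025). The strongest lower bound we know that is specific to sampling from the class is due to Marinov (2026). It shows that such algorithms can have regret $\Omega(\min\{|\Pi|,\sqrt T\})$ when the best policy has zero loss, whereas truncating small action probabilities does much better (Allen-Zhu et al., 2018). That result separates the two kinds of algorithm on small-loss instances, and its bound never exceeds $\sqrt T$. To our knowledge, no polynomial separation of the minimax rates was known.

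Agarwal et al. (2014, Theorem 4) show that any solution of their variance constraints can need $\tilde\Omega(\sqrt{KT/\ln|\Pi|})$ policies in its support. Each policy in their example departs from a default action at a single context. Our construction starts from that example, splits each context into many, and lets a policy depart on any subset of them. The conclusion then concerns regret itself: in Theorem 1, an optimal algorithm must combine $\tilde\Omega(\sqrt{KT})$ policies within a single decision.

The separation rests on the fact that testing whether part of a problem is valuable can be cheaper than learning that part. This idea appears in active property testing (Balcan et al., 2012). Maiti et al. (2026) use it, on a union of blocks, to separate adaptive from non-adaptive best-arm identification in linear bandits. The algorithms that we rule out are fully adaptive.

Our proofs use several known tools. The lower bound uses moment-matching priors (Lepski et al., 1999; Juditsky and Nemirovski, 2002; Wu and Yang, 2019). The upper bound tries actions on random contexts at several accuracies and then tries a promising action everywhere. Lee et al. (2023) use this pattern for context-lumpable bandits (see also Lu and Zhang, 2026), where the rewards are assumed to have a structure that we do not assume. The converse uses the local packing form of Fano's method (Yang and Barron, 1999).

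**Main contributions.** We define the *width* of an algorithm as the number of policies it combines in a round. For a family of problems, we prove a lower bound for every width and give an algorithm that matches it. On a finite class in this family, the optimal regret at width $m$ is the bound of Agarwal et al. (2014) divided by $\sqrt m$, until it reaches the full-feedback rate. On a countable class, width changes the exponent of $T$. We then show that no problem has a larger gap in the exponent.

## 2 Preliminaries

### 2.1 Learning Setting

Let $A=\{0,1,\dots,K-1\}$ with $K\ge 2$. A *problem* consists of a class $\Pi\subseteq A^X$ and a distribution $\mathcal D_X$ over the context space $X$. The learner knows the problem and the horizon $T\ge2$. An *instance* is an unknown distribution $\mathcal D$ over $X\times[0,1]^A$ with marginal $\mathcal D_X$. In round $t$, a pair $(x_t,r_t)$ is drawn independently from $\mathcal D$. The learner sees $x_t$, plays $a_t$, and sees $r_t(a_t)$.

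Write $f(x,a)=\mathbb E[r(a)\mid x]$, and $\mathcal R(h)=\mathbb E f(x,h(x))$ for any map $h:X\to A$. The regret of $h$ is $\sup_{\pi\in\Pi}\mathcal R(\pi)-\mathcal R(h)$. By drawing its random bits in advance, any algorithm fixes a *rule* $h_t:X\to A$ before seeing $x_t$, and then plays $a_t=h_t(x_t)$. Its regret is the expected sum of the regrets of $h_1,\dots,h_T$.

### 2.2 Policy Sampling and Width

**Definition 1.** An algorithm has *width* $m$ if each of its rules has the form
$$h_t(x)=\phi_t\big(\pi_{t,1}(x),\dots,\pi_{t,m}(x)\big),$$
where $\pi_{t,1},\dots,\pi_{t,m}\in\Pi$ and, for some action $c_t$, the map $\phi_t:A^m\to A$ satisfies $\phi_t(b)\in\{b_1,\dots,b_m,c_t\}$ for all $b$. The policies, $\phi_t$ and $c_t$ may be any randomized functions of the first $t-1$ rounds.

Policy-sampling algorithms have width one, however large the support of their distribution. They take $\phi_t$ to be the identity, or a constant when they play a random action. Width $m$ also allows votes among $m$ policies, exploration where they disagree, and truncation of an $m$-sparse mixture.

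Let $R_T^{(m)}$ be the infimum, over algorithms of width $m$, of the worst-case regret over instances. Let $R_T^{(\infty)}$ be the same quantity for unrestricted algorithms, and $R_T^{\rm full}$ for unrestricted algorithms that see all of $r_t$ after acting. Then
$$R_T^{\rm full}\le R_T^{(\infty)}\le\dots\le R_T^{(2)}\le R_T^{(1)}.$$

We use one result of Agarwal et al. (2014, Theorems 2 and 3). With probability $1-\delta$, their algorithm run on a finite class $\Pi'$ has realized regret $O\big(\sqrt{KT\ln(T|\Pi'|/\delta)}+K\ln(T|\Pi'|/\delta)\big)$ relative to the best policy in $\Pi'$. Take $\delta=1/T$. Since regret is at most $T$, the expected regret relative to $\Pi'$ is
$$O\big(\sqrt{KT\ln(T|\Pi'|)}\big).\tag{1}$$

### 2.3 Block Problems

In a *block problem*, the contexts are partitioned into finitely or countably many *levels*. Level $\ell$ has probability $v_\ell>0$, spread uniformly over $M_\ell$ disjoint *rows* of $n_\ell\ge KM_\ell$ contexts each. A row therefore has probability $w_\ell=v_\ell/M_\ell$, and a context has probability $p_\ell=w_\ell/n_\ell$.

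Action $0$ is the default. A *pair* is a context together with a nonzero action. A *block* is a set of pairs $U\times\{a\}$, where $U$ is a row. For every block $U\times\{a\}$ and every $S\subseteq U$, the class $\Pi$ contains the policy that plays $a$ on $S$ and $0$ elsewhere. One can think of a policy as choosing one market, one product, and the customers in that market who are offered it.

The difficulty of level $\ell$ at width $m\in\mathbb N\cup\{\infty\}$ is measured by
$$W_\ell(m)=n_\ell v_\ell\Big(\frac1{M_\ell}+\frac Km\Big),\qquad\text{where }K/\infty=0.$$

Discrete contexts are only a convenience. Replacing each context by an interval of the appropriate length gives an equivalent problem on $[0,1]$ with the uniform distribution.

## 3 Algorithm and Main Results

We begin with the intuition, ignoring logarithms. Take two actions and one level with $M=n=T^{1/3}$. Suppose that action $1$ is profitable on part of one unknown row and nowhere else. Rewards can be arranged so that a row reveals nothing about its profitability until some context in it has been tried several times. A given context recurs only once in $M^2$ rounds.

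An unrestricted learner can watch a few contexts in every row at once, at little cost. A policy can watch only one row, so inspecting the rows in turn takes $M^3=T$ rounds. Uniform exploration watches all rows, but loses a constant per round for $M^2=T^{2/3}$ rounds. Giving up on the profitable row also loses $T/M=T^{2/3}$. The following theorem makes this precise.

**Theorem 2.** *There is a universal constant $c>0$ such that, for every block problem, level $\ell$, width $m\in\mathbb N\cup\{\infty\}$ and horizon $T$,*
$$R_T^{(m)}\ \ge\ \frac{c}{\ln^{5/2}(8n_\ell)}\min\Big\{Tw_\ell,\ \sqrt{T\,W_\ell(m)}\Big\}.$$
*The bound for $m=\infty$ also holds for $R_T^{\rm full}$.*

### 3.1 Probing and Scanning

The matching algorithm works on a nonempty finite set $\mathcal L$ of levels, containing $\bar n$ contexts in all. With $C$ a large universal constant, put
$$W=1+\sum_{\ell\in\mathcal L}W_\ell(m),\qquad \Lambda=\lceil\log_2 (4T)\rceil,\qquad L=\lceil C\ln(KT\bar n)\rceil .$$
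Let $\epsilon_\star$ be the power of two in $[\sqrt{W/T},\,2\sqrt{W/T})$.

The algorithm keeps an *incumbent* rule $g$, which need not belong to $\Pi$. A *test* of the pair $(x,a)$ at margin $\gamma$ alternates between the challenger $a$ and the action $g(x)$ on successive visits to $x$. After $j$ plays of each, let $\hat\delta_j$ be the challenger's mean reward minus the incumbent's, and let $\sigma_j=\sqrt{2L/j}$. The test *accepts* if $\hat\delta_j-\sigma_j\ge\gamma/2$. Failing that, it *rejects* if $\hat\delta_j+\sigma_j<\gamma$, and otherwise it continues.

A *stage* runs a collection of tests until all have ended. Tests at different contexts run concurrently, and tests at the same context run one after another. A context with no pending test receives $g(x)$.

> **Algorithm 1 (Probe and Scan).**
>
> Set $g\equiv0$. For each epoch $\epsilon=\frac12,\frac14,\dots$ with $\epsilon\ge\epsilon_\star$, put $\eta=\epsilon/(2\Lambda)$ and repeat the following step $32\Lambda$ times.
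>
> 1. *Probe.* For each $\ell\in\mathcal L$ and each $\gamma\in\{2^{-j}:0\le j<\Lambda\}$ with $\gamma w_\ell\ge\eta$:
>    - Mark each pair of level $\ell$ independently with probability $q=\min\{1,\,8L\gamma p_\ell/\eta\}$.
>    - Split the blocks of the level into as few batches of at most $m/2$ blocks as possible. For each batch, run a stage that tests its marked pairs at margin $\gamma$.
>    - Give each block $B$ the score $\hat G_\gamma(B)=(\gamma p_\ell/q)\cdot\#\{\text{accepted pairs of }B\}$.
> 2. *Scan.* If any scores were computed, take $(B,\gamma)$ with the highest score. Run a stage that tests every pair of $B$ at margin $\gamma/2$. Then set $g(x)=a$ for each pair $(x,a)$ accepted in this stage.
>
> After the last epoch, play $g$.

**Theorem 3.** *If $m\ge64\Lambda^2$, then Algorithm 1 has width $m$, and on every instance its regret is at most*
$$O\big(\ln^6(KT\bar n)\sqrt{WT}\big)+T\sup_{\ell\notin\mathcal L}w_\ell ,$$
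*where the supremum is $0$ if $\mathcal L$ contains every level.*

### 3.2 A Finite Class

**Theorem 4.** *Consider the block problem with a single level of $M$ rows, each of $n\ge KM$ contexts. For all $T\ge KnM^2$ and $m\in\mathbb N\cup\{\infty\}$,*
$$R_T^{(m)}=\tilde\Theta\left(\sqrt{\frac{KT\ln|\Pi|}{\min\{m,KM\}}}\right),\qquad R_T^{\rm full}=\tilde\Theta\big(R_T^{(\infty)}\big).$$

*Proof.* Since $2^n\le|\Pi|\le n2^n$, we have $\ln|\Pi|=\Theta(n)$. The quantity $W_\ell(m)$ is within a factor two of $Kn/\min\{m,KM\}$, which lies in $[1,T/M^2]$. Theorem 2 now gives the lower bounds. The upper bounds follow from Theorem 3 when $m\ge64\Lambda^2$, and from (1) otherwise. ∎

On this class, ILOVETOCONBANDITS is optimal among policy-sampling algorithms up to logarithms, and is a factor $\tilde\Theta(\sqrt{KM})$ from the minimax regret. When $n=KM$, the minimax regret is $\tilde\Theta(\sqrt{KT})$, so the whole factor $\sqrt{\ln|\Pi|}$ is due to policy sampling.

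### 3.3 One Class for All Horizons

Fix a real $\rho\ge1$ and an integer $d\ge K$. From here on, constants may depend on $\rho$. Consider the block problem with levels $\ell=0,1,2,\dots$ given by
$$M_\ell=2^\ell,\qquad n_\ell=\lceil d\,2^{\rho\ell}\rceil,\qquad v_\ell=\frac1{(\ell+1)(\ell+2)}.$$

**Theorem 5.** *For this problem, all $T\ge d$ and all $m\in\mathbb N\cup\{\infty\}$, we have $R_T^{(m)}=\tilde\Theta(\epsilon T)$, where*
$$\epsilon=\min\left\{1,\ \max\left\{\Big(\frac dT\Big)^{\frac1{1+\rho}},\ \Big(\frac{Kd}{mT}\Big)^{\frac1{2+\rho}}\right\}\right\}.$$
*Moreover, $R_T^{\rm full}=\tilde\Theta(R_T^{(\infty)})$.*

*Proof.* We have $\epsilon\ge1/T$ and
$$\max\{d\epsilon^{1-\rho},\ Kd\epsilon^{-\rho}/m\}\ge T\epsilon^2,\quad\text{with equality if }\epsilon<1.\tag{2}$$

For the lower bounds, choose $\ell$ with $1/\epsilon\le2^\ell<2/\epsilon$. Then $w_\ell\ge v_\ell\epsilon/2$, and $W_\ell(m)\ge v_\ell T\epsilon^2$ by (2). Also $v_\ell=\Omega(1/\ln^2T)$ and $\ln n_\ell=O(\ln T)$, so Theorem 2 gives $\tilde\Omega(\epsilon T)$.

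For the upper bounds we may assume $\epsilon<1$. Let $\mathcal L=\{\ell:2^\ell\le1/\epsilon\}$. Every other level has $w_\ell<\epsilon$. By (2), $\bar n\le4d\epsilon^{-1-\rho}\le4T$ and $W\le5T\epsilon^2$, so Theorem 3 settles the case $m\ge64\Lambda^2$.

For smaller $m$, apply (1) to the policies of the levels in $\mathcal L$. The logarithm of their number is $O(d\epsilon^{-\rho})$, and any other policy gains at most $\epsilon$ over the default. By (2), the regret is $\epsilon T+\tilde O(\sqrt m\,\epsilon T)=\tilde O(\epsilon T)$. ∎

Taking $\rho=1$ and $d=K$ gives the three claims of Theorem 1.

### 3.4 No Problem Has a Larger Gap

The next theorem applies to every problem, whether or not it has blocks.

**Theorem 6.** *Let $\rho\ge1$ and $d\ge1$. Suppose that a problem satisfies $R_\tau^{\rm full}\le\tau(d/\tau)^{1/(1+\rho)}$ for all horizons $\tau\le T$. Then ILOVETOCONBANDITS, run on a suitable finite subset of $\Pi$, has regret*
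$$O\Big(T\,(Kd/T)^{\frac1{2+\rho}}\sqrt{\ln T}\Big).$$

The proof is in Appendix D. Since $R_\tau^{\rm full}\le R_\tau^{(\infty)}$, and logarithmic factors can be absorbed into $d$, this gives the converse in Theorem 1.

More generally, put $\alpha=\rho/(1+\rho)$. If any algorithm has regret exponent $\alpha$, then policy sampling has exponent at most $(1+\rho)/(2+\rho)=1/(2-\alpha)$. Theorem 5 shows that this is attained for every $\alpha\in[1/2,1)$, with the same dependence on $K$ and $d$ whenever $d\ge K$.

## 4 Lower Bound Analysis

This section outlines the proof of Theorem 2, and Appendix B gives the details. We fix a level and drop its subscript. The first term of $W_\ell(m)$ is the ordinary cost of learning one block.

**Lemma 1.** $R_T^{\rm full}\ge\frac1{32}\min\{Tw,\sqrt{Tnw}\}$.

For the second term we need two priors on the bias of a coin. Under one the coin is never profitable, under the other it usually is, and a limited number of flips can hardly tell them apart.

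**Lemma 2.** *For integers $s,k\ge1$, let $\Delta=1/(32k^2\sqrt s)$. There are distributions $P_0$ on $[0,\frac12]$ and $P_1$ on $[0,1]$ such that:*

- *$P_1$ gives probability at least $15/16$ to the point $\frac12+\Delta$;*
- *the laws of $s$ flips of a coin whose bias is drawn from $P_0$ or from $P_1$ are within total variation distance $2^{(1-k)/2}$.*

The hard instances are as follows. In each row of the level, declare $\lfloor n/2\rfloor$ contexts *live*. Action $0$ always pays $\frac12$. A nonzero action $a$ pays a Bernoulli reward with mean $\theta_{x,a}$ at a live context $x$, and pays $0$ at every other context in $X$.

Under the prior $\mathbb P_0$, the means are drawn independently from $P_0$. Under $\mathbb P_B$, those in block $B$ are drawn from $P_1$ instead. In all these instances, some policy in $\Pi$ is optimal at every context. A rule therefore cannot offset a loss at one context with a gain at another.

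A rule *exposes* the block $U\times\{a\}$ if it plays $a$ at some context of $U$.

**Lemma 3.** *A rule of width $m$ exposes at most $2m+M$ blocks of the level. If it exposes more than $4m$, then its regret is at least $v/8$ in each of the hard instances.*

An algorithm with small regret under $\mathbb P_0$ must therefore expose some block $B$ in only $O(mT/(KM))$ rounds on average. Exposure is decided before the context is seen, so the visits made in these rounds are spread evenly over the row. By Lemma 2, the algorithm probably behaves identically under $\mathbb P_B$, where neglecting $B$ costs $\Omega(w\Delta)$ per round.

## 5 Analysis of the Algorithm

This section outlines the proof of Theorem 3, and Appendix C gives the details. Let $\operatorname{Reg}(g)$ be the regret of $g$ relative to the policies of the levels in $\mathcal L$. Within a step, write $\delta(x,a)=f(x,a)-f(x,g(x))$. The *cost* of a test is $\max\{-\delta(x,a),0\}$ times its number of challenger plays.

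The following lemmas hold on an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix C.1.

**Lemma 4.** *A test at margin $\gamma$ accepts if $\delta(x,a)\ge\gamma$, and rejects if $\delta(x,a)<\gamma/2$. It uses at most $64L/\gamma^2$ visits and costs at most $3L/\gamma$.*

The probes determine the value of a block only roughly, which would not be enough to identify the best policy. It is enough here because gains from different blocks accumulate in the incumbent.

**Lemma 5.** *No step decreases $f(x,g(x))$ at any context. If $\operatorname{Reg}(g)>\epsilon$ at the start of a step in epoch $\epsilon$, then the step increases $\mathcal R(g)$ by at least $\epsilon/(32\Lambda)$.*

Tests with a small margin are expensive, but proportionally fewer of them are run. As a result, the same bound on time and cost holds for every margin.

**Lemma 6.** *A step lasts $O(\Lambda L^2W/\eta^2)$ rounds, and its tests have total cost $O(\Lambda L^2W/\eta)$.*

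By Lemma 5, $\operatorname{Reg}(g)\le2\epsilon$ throughout epoch $\epsilon$. By Lemma 6, that epoch contributes regret $W/\epsilon$ up to logarithms. Summing over epochs, and adding $\epsilon_\star T$ for the remaining rounds, gives the theorem.

## 6 Conclusions

Sampling one policy per round is optimal for the hardest class of each size. On a given problem it can raise the regret exponent from $\alpha$ to $1/(2-\alpha)$, and no further. Recovering the difference can require combining polynomially many policies in a single decision.

The results have three limits. First, they concern a fixed context distribution. For two actions this is unavoidable, because in the worst case over context distributions the VC dimension determines both minimax rates up to logarithms (see Beygelzimer et al., 2011). Second, Algorithm 1 is specific to block problems. Third, the width lower bound does not cover regression-based rules, or nonlinear transformations of a mixture with very large support.

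It remains open whether width polynomial in $T$ suffices for every problem, and whether a single algorithm using an optimization oracle can attain the minimax rate of every problem.

## References

A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. E. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. arXiv:1402.0555, 2014.

Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

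Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.

J. Langford and T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. *NIPS*, 2007.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

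T. V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A Deviation Inequalities

If $Z$ is binomial with mean $\mu$, then $\mathbb Ee^{Z}\le e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. By Markov's inequality, for every $\lambda>0$,
$$\Pr(Z>2\mu+\lambda)\le e^{-\lambda},\qquad\Pr(Z<\mu/2-\lambda)\le e^{-\lambda}.\tag{3}$$

We also use Hoeffding's inequality: the mean of $j$ i.i.d. variables in $[-1,1]$ is within $\sqrt{2L/j}$ of its expectation with probability at least $1-2e^{-L}$.

## B Details of the Lower Bound

### B.1 Proof of Lemma 1

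Fix a row $U$, let $\gamma=\frac18\min\{1,(Tp)^{-1/2}\}$, and draw independent uniform signs $(\xi_x)_{x\in U}$. Action $0$ always pays $\frac12$. At $x\in U$, action $1$ pays a Bernoulli reward with mean $\frac12+\xi_x\gamma$. All other rewards are zero. Some policy in $\Pi$ is then optimal at every context.

Flipping one sign changes the law of $T$ full observations by a relative entropy of
$$Tp\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16Tp\gamma^2\le\frac14 .$$
By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence, for each $t$ and each $x\in U$, with probability at least $\frac14$ exactly one of the events $h_t(x)=1$ and $\xi_x=1$ occurs. In that case $h_t$ loses at least $\gamma$ at $x$. The regret is therefore at least
$$\frac{Tw\gamma}4=\frac1{32}\min\{Tw,\sqrt{Tnw}\}.\qquad∎$$

### B.2 Proof of Lemma 2

Let $z_j=\cos(j\pi/k)$ for $0\le j\le k$, and let $y=1+1/(8k^2)$. By Lagrange interpolation, every polynomial $F$ of degree at most $k$ satisfies
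$$F(y)=\sum_{j=0}^k\lambda_jF(z_j),\qquad\text{where }\lambda_j=\prod_{i\ne j}\frac{y-z_i}{z_j-z_i}.\tag{4}$$
The sign of $\lambda_j$ is $(-1)^j$, and taking $F=1$ gives $\sum_j\lambda_j=1$.

Let $C_k$ be the Chebyshev polynomial of degree $k$, so that $C_k(z_j)=(-1)^j$ and $C_k(\cosh u)=\cosh(ku)$. Since $1\le y\le\cosh(1/(2k))$, taking $F=C_k$ gives
$$\sum_j|\lambda_j|=C_k(y)\le\cosh(1/2)<\frac{17}{15}.$$

Let $\nu_0$ put mass $\lambda_j$ on $z_j$ for each even $j$. Let $\nu_1$ put mass $1$ on $y$ and mass $|\lambda_j|$ on $z_j$ for each odd $j$. By (4), these measures have the same moments of orders $0,\dots,k$. Their common total mass is $(1+C_k(y))/2<16/15$.

Normalize them, and let $P_0,P_1$ be their images under the map $z\mapsto\theta=\frac12+(z-1)/(4\sqrt s)$. This map sends $[-1,1]$ into $[0,\frac12]$ and sends $y$ to $\frac12+\Delta$, which proves the first property.

For the second, put $\beta=2\theta-1$. Under both priors $|\beta|\le s^{-1/2}$, and the first $k$ moments of $\beta$ agree. Write the flips as $\xi\in\{\pm1\}^s$. Their density with respect to the uniform distribution is
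$$\mathbb E\prod_{i=1}^s(1+\beta\xi_i)=\sum_{I\subseteq\{1,\dots,s\}}\mathbb E\big[\beta^{|I|}\big]\prod_{i\in I}\xi_i .$$
The monomials are orthonormal. By Cauchy–Schwarz, the total variation distance is at most
$$\frac12\Big(\sum_{j>k}\binom sj\,4s^{-j}\Big)^{1/2}\le\Big(\sum_{j>k}\frac1{j!}\Big)^{1/2}\le2^{(1-k)/2}.\qquad∎$$

### B.3 Proof of Lemma 3

Let the rule be given by $\pi_1,\dots,\pi_m$, $\phi$ and $c$, where $\pi_i$ comes from the block $U_i\times\{a_i\}$. Call the rows $U_i$ *touched*. An exposed block in a touched row has the form $U_i\times\{a_i\}$ or $U_i\times\{c\}$, so there are at most $2m$ of these.

On untouched rows every $\pi_i$ recommends $0$, so the rule equals the constant $\phi(0,\dots,0)$. It therefore exposes at most one block in each untouched row. This proves the first claim.

If more than $4m$ blocks are exposed, then this constant is nonzero and more than $2m$ rows of the level are untouched. At most $m$ rows are touched, so at least half of the rows are untouched. At least half of the contexts in each of them are not live, and the rule loses $\frac12$ at every such context. Its regret is at least $v/8$. ∎

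### B.4 Proof of Theorem 2

We have $W_\ell(m)=nw+Knv/m$. In view of Lemma 1, it suffices to show that an algorithm of finite width $m$ has worst-case regret
$$\bar R=\Omega\Big(\ln^{-5/2}(8n)\,\min\big\{Tw,\sqrt{TKnv/m}\big\}\Big).\tag{5}$$

The level has $J=(K-1)M\ge KM/2$ blocks. If $J<128m$, then $nw\ge Knv/(256m)$, and (5) follows from Lemma 1. So assume $J\ge128m$, and set
$$u=\frac{64mT}J\le\frac T2,\qquad s=\lceil2up+\ln(8n)\rceil,\qquad k=\lceil2\log_2(8n)\rceil+1 .$$
Use the priors of Section 4 with these values of $s$ and $k$. The regret averaged over any prior is at most $\bar R$.

**Finding a neglected block.** Let $N_B$ be the number of rounds whose rule exposes $B$. Let $N_{\rm wide}$ be the number of rounds whose rule exposes more than $4m$ blocks of the level. By Lemma 3,
$$\sum_BN_B\le4mT+MN_{\rm wide},\qquad\bar R\ge\frac v8\,\mathbb E_0N_{\rm wide}.$$

If $M\,\mathbb E_0N_{\rm wide}>4mT$, then $\bar R\ge Tw/2$ and (5) holds. Otherwise some block $B=U\times\{a\}$ has $\mathbb E_0N_B\le8mT/J=u/8$. By Markov's inequality, $\mathbb P_0(N_B\le u)\ge7/8$.

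**Coupling the two runs.** Generate contexts from two independent i.i.d. streams with law $\mathcal D_X$. A round reads the next entry of the first stream if its rule exposes $B$, and the next entry of the second stream otherwise. The rule is fixed before the entry is read, so the contexts have the correct law.

Generate rewards from one tape for each pair. Given the means, the tapes are independent and each has i.i.d. entries. The $j$th play of a pair reads the $j$th entry of its tape.

Couple the runs under $\mathbb P_0$ and $\mathbb P_B$ so that they share the algorithm's random bits, both streams, and all tapes outside $B$. Couple the first $s$ entries of each tape in $B$ maximally, and draw the means and later entries from their conditional laws. There are two failure events.

- Some tape in $B$ differs between the runs within its first $s$ entries. By Lemma 2, this has probability at most $n2^{(1-k)/2}\le1/8$.
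- Some context of $U$ occurs more than $s$ times among the first $\lfloor u\rfloor$ entries of the first stream. By (3) and a union bound, this has probability at most $1/8$.

Suppose that neither occurs and that $N_B\le u$ in the run under $\mathbb P_0$. Pairs of $B$ are played only in rounds that expose $B$, so this run reads at most $s$ entries of each tape in $B$. By induction on the round, the two runs are identical. Therefore $\mathbb P_B(N_B\le u)\ge5/8$.

**Bounding the regret.** Call a live context $x\in U$ *profitable* if $\theta_{x,a}=\frac12+\Delta$. Under $\mathbb P_B$, each is profitable with probability at least $15/16$. By Markov's inequality, with probability at least $7/8$, at least half of them are profitable. The profitable contexts then have total probability at least $\frac12\lfloor n/2\rfloor p\ge w/6$.

With probability at least $\frac12$, this holds together with $N_B\le u\le T/2$. In that case at least $T/2$ rules fail to expose $B$, and each has regret at least $w\Delta/6$. No rule has negative regret, so
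$$\bar R\ge\frac12\cdot\frac T2\cdot\frac{w\Delta}6=\frac{Tw}{768\,k^2\sqrt s}.$$

Finally, $k=O(\ln(8n))$ and $s\le4\max\{up,\ln(8n)\}$. Since $up\le128mTw/(KMn)$, we have $Tw/\sqrt{up}\ge\sqrt{TKnv/(128m)}$. This proves (5). ∎

## C Details of the Analysis of the Algorithm

### C.1 The Good Event

For the analysis, let the algorithm run past round $T$ until its last epoch ends, which happens almost surely. When a test is created, draw in advance the two i.i.d. reward sequences that it will read. This does not change the law of the run.

The incumbent changes only at the end of a step. Hence the sets
$$S_\gamma(B)=\{(x,a)\in B:\delta(x,a)\ge\gamma\}$$
are determined before any pairs are marked in that step. Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Every test has $|\hat\delta_j-\delta(x,a)|\le \sigma_j$ for every $j$ that it reaches.
- **(E2)** Each time the pairs of a level are marked, with margin $\gamma$ and probability $q$, the number of marked pairs in $F$ lies in $[q|F|/2-L,\ 2q|F|+L]$. Here $F$ ranges over the sets $S_\gamma(B)$ and $S_{\gamma/2}(B)$ for blocks $B$ of the level, the sets of pairs at a single context of the level, and the set of all pairs of the level.
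- **(E3)** For a stage at level $\ell$ with margin $\gamma$, let $V$ be $64L/\gamma^2$ times the largest number of its tests at one context. Then every context of the level occurs at least $V$ times in the $\lceil2(V+L)/p_\ell\rceil$ rounds from the start of the stage.

By Appendix A, each individual requirement fails with probability at most $2e^{-L}$, conditionally on the history before the relevant test, marking or stage.

There are at most $\Lambda$ epochs, because $\epsilon_\star\ge1/T$, and hence at most $32\Lambda^2$ steps. Each step has at most $(\Lambda+1)K\bar n$ tests and at most that many stages. By the first part of the proof of Lemma 4, which does not use $\mathcal E$, a test reaches at most $32L\cdot4^\Lambda$ values of $j$. So the number of requirements is at most $L$ times a fixed polynomial in $KT\bar n$. For $C$ large enough, a union bound gives $\Pr(\mathcal E)\ge1-1/T$.

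### C.2 Proof of Lemma 4

If the test continues after $j$ plays of each action, then $\gamma-\sigma_j\le\hat\delta_j<\gamma/2+\sigma_j$. This forces $\sigma_j>\gamma/4$, that is, $j<32L/\gamma^2$. The right side is an integer, so the test uses at most $64L/\gamma^2$ visits.

Write $\delta=\delta(x,a)$. By (E1), acceptance implies $\delta\ge\gamma/2$, and rejection implies $\delta<\gamma$.

If $\delta\ge0$, the cost is zero. If $\delta<0$ and the test continues after $j$ plays, then $\gamma\le\delta+2\sigma_j$, and so
$$j\le\frac{8L}{(\gamma+|\delta|)^2}\le\frac{2L}{\gamma|\delta|}.$$
The cost is therefore at most $|\delta|+2L/\gamma\le3L/\gamma$. ∎

### C.3 Proof of Lemma 5

By Lemma 4, every accepted pair has $\delta(x,a)>0$. This proves the first claim, and shows that $f(x,g(x))\ge f(x,0)$ at all times.

For a block $B$ of level $\ell$, put $G_\gamma(B)=\gamma p_\ell|S_\gamma(B)|$. Suppose that $\operatorname{Reg}(g)>\epsilon$. Let the best policy of the levels in $\mathcal L$ come from the block $B^\star$ of level $\ell$. It gains nothing over $g$ where it plays $0$, so
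$$\epsilon<\sum_{(x,a)\in B^\star}p_\ell\max\{\delta(x,a),0\}\le\sum_{j\ge0}G_{2^{-j}}(B^\star).$$
The second inequality uses $z\le\sum_{j\ge0}2^{-j}\mathbf 1\{z\ge2^{-j}\}$ for $z\in[0,1]$.

The terms with $j\ge\Lambda$ sum to at most $2^{1-\Lambda}\le1/(2T)\le\epsilon/2$. Hence some $\gamma^\star=2^{-j}$ with $j<\Lambda$ has $G_{\gamma^\star}(B^\star)\ge\eta$. In particular $\gamma^\star w_\ell\ge\eta$, so $(B^\star,\gamma^\star)$ receives a score.

In a probe, every marked pair in $S_\gamma(B)$ is accepted, and every accepted pair lies in $S_{\gamma/2}(B)$. If $q<1$, then $\gamma p_\ell/q=\eta/(8L)$, and (E2) gives
$$\tfrac12G_\gamma(B)-\tfrac\eta8\ \le\ \hat G_\gamma(B)\ \le\ 4G_{\gamma/2}(B)+\tfrac\eta8 .$$
If $q=1$, all pairs are marked and the same bounds hold directly.

The highest score is therefore at least $3\eta/8$, and the selected $(B,\gamma)$ has $G_{\gamma/2}(B)\ge\eta/16$. The scan accepts every pair in $S_{\gamma/2}(B)$ and no pair with $\delta(x,a)\le0$. So $\mathcal R(g)$ increases by at least $G_{\gamma/2}(B)\ge\epsilon/(32\Lambda)$. ∎

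### C.4 Proof of Lemma 6

Fix a level $\ell$ and a margin $\gamma$ that are probed, and drop the subscript. We use the relations
$$\frac1\gamma\le\frac w\eta,\qquad\frac qp\le\frac{8L\gamma}\eta,\qquad KM\le n .$$

**Duration.** By (E2), a probe stage has at most $2Kq+L$ tests at any context. By Lemma 4 and (E3), its length is
$$O\Big(\frac{L(Kq+L)}{p\gamma^2}\Big)=O\Big(L^2\Big(\frac K{\eta\gamma}+\frac n{w\gamma^2}\Big)\Big)=O\Big(\frac{L^2nw}{\eta^2}\Big).$$
The same bound holds for a scan at margin $\gamma/2$, which has at most one test per context.

There are at most $1+3KM/m$ batches, and $nw(1+3KM/m)\le3W_\ell(m)$. Summing over the levels and at most $\Lambda$ margins bounds the duration of the step by $O(\Lambda L^2W/\eta^2)$.

**Cost.** By (E2), the number of marked pairs is at most
$$2KMnq+L\le\frac{16LKv\gamma}\eta+L\le\frac{17Lnw\gamma}\eta ,$$
where we used $Kv=KMw\le nw$. Each test costs at most $3L/\gamma$, for a total of at most $51L^2nw/\eta$. A scan costs at most $6Ln/\gamma\le6Lnw/\eta$. Since $nw\le W_\ell(m)$, summing over levels and margins completes the proof. ∎

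### C.5 Proof of Theorem 3

**Width.** Before each round, form the following list of policies.

- For each block of the current stage, list the policy that plays the block's action at those contexts where the next scheduled play is a challenger play from that block.
- Then, for each completed scan from newest to oldest, list the policy that plays the pairs accepted in that scan.

The list has at most $m/2+32\Lambda^2\le m$ entries, and can be padded with the all-default policy. The algorithm plays the first nonzero recommendation on the list, or $0$ if all recommendations are $0$. This is a rule of width $m$.

**Regret.** Let $g_t$ be the incumbent in round $t$. It is fixed before $x_t$ is drawn, so the regret relative to the levels in $\mathcal L$ equals
$$\mathbb E\Big[\sum_{t=1}^T\operatorname{Reg}(g_t)+\sum_{t=1}^T\big(f(x_t,g_t(x_t))-f(x_t,a_t)\big)\Big].$$
The quantity in brackets is at most $2T$, so the complement of $\mathcal E$ contributes at most $2$.

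Now assume $\mathcal E$. Initially $\operatorname{Reg}(g)\le1$. By Lemma 5 and induction, $\operatorname{Reg}(g)\le2\epsilon$ throughout epoch $\epsilon$, and $\operatorname{Reg}(g)\le\epsilon$ after its $32\Lambda$ steps. The second sum is at most the total cost of the tests. By Lemma 6, the quantity in brackets is at most
$$\epsilon_\star T+\sum_{\text{epochs }\epsilon}32\Lambda\cdot O\Big(\Lambda L^2W\Big(\frac{2\epsilon}{\eta^2}+\frac1\eta\Big)\Big)=\epsilon_\star T+O\Big(\frac{\Lambda^4L^2W}{\epsilon_\star}\Big)=O\big(\Lambda^4L^2\sqrt{WT}\big).$$

Finally, a policy of a level $\ell\notin\mathcal L$ earns at most $w_\ell$ more per round than the all-default policy. This accounts for the last term of the theorem. ∎

## D Proof of Theorem 6

Let $\epsilon_0=32(Kd/T)^{1/(2+\rho)}$. If $\epsilon_0>\frac12$, the claim is trivial, so assume otherwise. Measure the distance between rules by $\operatorname{dist}(h,h')=\Pr_x(h(x)\ne h'(x))$.

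**Covering one ball.** Fix $\epsilon\in[\epsilon_0,1]$ and $\pi_0\in\Pi$. Let $\pi_1,\dots,\pi_N\in\Pi$ be within distance $2\epsilon$ of $\pi_0$, and at distance more than $\epsilon$ from each other.

For $0\le i\le N$, let instance $i$ have independent Bernoulli rewards, with mean $\frac34$ for the action $\pi_i(x)$ and mean $\frac14$ for the other actions. In this instance, the regret of a rule $h$ is $\frac12\operatorname{dist}(h,\pi_i)$. The relative entropy of one full observation under instance $i$, with respect to instance $0$, is $\operatorname{dist}(\pi_i,\pi_0)\ln3\le2\epsilon\ln3$.

Let $\tau=\lceil d(16/\epsilon)^{1+\rho}\rceil$. The choice of $\epsilon_0$ ensures that $\tau\le T$, so $R_\tau^{\rm full}\le\tau\epsilon/16$. Take a full-feedback algorithm with regret at most $\tau\epsilon/8$ on every instance, and let $\hat h$ be its rule in a uniformly random round.

In instance $i$ we have $\mathbb E\operatorname{dist}(\hat h,\pi_i)\le\epsilon/4$. With probability at least $\frac12$, therefore, $\pi_i$ is the unique one of $\pi_1,\dots,\pi_N$ within distance $\epsilon/2$ of $\hat h$. Fano's inequality gives
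$$\tfrac12\ln N\le2\epsilon\tau\ln3+\ln2,\qquad\text{so}\qquad\ln N=O(d\epsilon^{-\rho}).$$
A maximal family of this kind is an $\epsilon$-cover of the ball of radius $2\epsilon$ around $\pi_0$ in $\Pi$.

**Covering the class.** All of $\Pi$ lies within distance $1$ of any one policy. Let $\epsilon_1$ be the power of two in $[\epsilon_0,2\epsilon_0)$. For $\epsilon=\frac12,\frac14,\dots,\epsilon_1$ in turn, apply the preceding bound to every ball of the current cover. The logarithms of the sizes add up to a geometric series, so we obtain an $\epsilon_1$-cover $\Pi'\subseteq\Pi$ with $\ln|\Pi'|=O(d\epsilon_0^{-\rho})$.

Replacing $\Pi$ by $\Pi'$ lowers the benchmark by at most $2\epsilon_0$ per round. By (1) and the inequality $Kd\epsilon_0^{-\rho}\le T\epsilon_0^2$, ILOVETOCONBANDITS run on $\Pi'$ has regret at most
$$2\epsilon_0T+O\Big(\sqrt{KT\big(\ln T+d\epsilon_0^{-\rho}\big)}\Big)=O\big(\epsilon_0T\sqrt{\ln T}\big).\qquad∎$$
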